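# Convergent Expansions of the Nearest Neighbor Risk for Analytic Densities with Unbounded Support

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite sample risk of the nearest neighbor rule has been expanded asymptotically for bounded support by Psaltis, Snapp and Venkatesh. For support $\mathbb R$, Rizk represented the conditional risk $R_m(x)$ by a series with denominators $(m+1)\cdots(m+k)$. He assumed that its remainder tends to zero, and he found that for normal classes the series cannot be integrated over $x$ term by term.

We consider two classes with real analytic densities whose mixture is positive on $\mathbb R^d$. We construct asymptotic expansions of $R_m(x)$ that converge to $R_m(x)$ for every $x$ and every sample size $m\ge1$. After a local rescaling they can be integrated term by term.

For $d\le2$, and under two tail conditions satisfied by all finite normal mixtures, the expansion is a series with denominators $(m+\lambda_1)\cdots(m+\lambda_k)$. Here $(\lambda_n)$ is any positive nondecreasing sequence with $\lambda_n/n\to\infty$ and $\sum1/\lambda_n=\infty$. For normal classes with unit covariance and different means, both requirements on $(\lambda_n)$ are necessary. In particular, for these classes Rizk's series diverges for every $m$ once $|x|$ is large.

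## 1 Introduction and Model

A pattern $X\in\mathbb R^d$ is observed, and its class $\theta\in\{1,2\}$ has to be guessed. The classes have prior probabilities $p_1,p_2>0$ and densities $f_1,f_2$. We write
$$f=p_1f_1+p_2f_2,\qquad w(x)=P(\theta=1\mid X=x)=p_1f_1(x)/f(x).$$
Except in Proposition 2.4.1, we always assume:

**(H)** $f_1$ and $f_2$ are real analytic on $\mathbb R^d$, and $f>0$ everywhere.

### 1.1 Nearest Neighbor Procedure

The training sequence consists of $m$ independent copies of $(X,\theta)$, independent of $(X,\theta)$ itself. The procedure returns the label $\theta'$ of the training pattern closest to $X$ in Euclidean distance. Its conditional risk and its risk are
$$R_m(x)=P(\theta'\ne\theta\mid X=x),\qquad R_m=\int R_m(x)f(x)\,dx .$$
We also put $R_\infty(x)=2w(x)(1-w(x))$ and $R_\infty=\int R_\infty(x)f(x)\,dx$.

### 1.2 Literature Review

The convergence $R_m\to R_\infty$ is due to Cover and Hart [5]. Cover [4] obtained the rate $O(m^{-2})$ on an interval, for smooth densities with $f$ bounded away from zero. Psaltis, Snapp and Venkatesh [9] and Snapp and Venkatesh [12] expanded the risk in powers of $m^{-1/d}$ for bounded support. Their expansions are asymptotic statements for $m\to\infty$.

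Rizk [10, Theorem 2.1.6] treated the support $\mathbb R$ by repeated partial integration and arrived at
$$R_m(x)=R_\infty(x)+\sum_{k=2}^\infty\frac{\eta_k(x)}{(m+1)\cdots(m+k)},\tag{1.2.1}$$
where $\eta_k(x)$ is computed from derivatives of $f_1,f_2$ at $x$. Two difficulties remain in that work.

- The theorem assumes that the remainder after $k$ steps tends to zero as $k\to\infty$. This is not verified in the examples with unbounded support.
- For normal classes, the integral of the term $k=2$ already diverges [10, Section 3.1.1].

Rizk [11] later applied Laplace's method to Pareto and exponential examples.

Cannings, Berrett and Samworth [2] found the leading terms of the excess risk on unbounded supports when the number of neighbors grows. For nearest neighbor matching, Viel, Truquet and Yamane [14] expand the bias under compactness assumptions, and Viel [13] proves rates on unbounded supports. We know of no earlier work that decides whether (1.2.1) converges for normal classes, or that replaces it by a convergent series.

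Our analytic tools have a long history. The summation of asymptotic series by factorial series with a scale parameter goes back to Watson [15], F. Nevanlinna and Nörlund [8]. See Delabaere and Rasoamanana [6] for error bounds and fractional powers, and Costin and Costin [3] for other types of factorial series.

Taylor formulas with general exponents $\lambda_n$, and the role of $\sum1/\lambda_n=\infty$, belong to Badalyan's theory of quasi-power series [1]. The operators $\prod(1+D/\lambda_n)$ are those of Hirschman and Widder [7]. Section 2.1 adapts these ideas, and we claim no novelty for its method. Our contribution is the analytic continuation of the risk integrand with bounds uniform in $x$, the resulting series for $R_m(x)$ and $R_m$, and the converse results.

### 1.3 Results of the Work

Call a sequence $0<\lambda_1\le\lambda_2\le\cdots$ *admissible* if
$$\lambda_n/n\to\infty\qquad\text{and}\qquad\sum_n1/\lambda_n=\infty .$$
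Thus $n\log(n+1)$ is admissible, while $n$ and $n\log^2(n+1)$ are not.

Chapter 2 proves, for admissible $(\lambda_n)$, every $x$ and all $m,N\ge1$,
$$\Big|R_m(x)-\sum_{k<N}a_k(x)\Phi_k(m)\Big|\le C(x)\,\Phi_N(m).\tag{1.3.1}$$
The coefficient $a_k(x)$ is computed from finitely many derivatives of $f_1,f_2$ at $x$. The functions $\Phi_k$ do not depend on $x$. They form an asymptotic scale as $m\to\infty$, and they tend to zero as $k\to\infty$. So the series is both asymptotic and convergent.

Under (H) alone, the $\Phi_k$ are adapted to the distribution (Theorem 2.3.2). Under the tail conditions (A1), (A2) of Section 2.2, they depend only on $d$ and $(\lambda_n)$ (Theorem 2.2.4). For $d\le2$ we then obtain
$$R_m(x)=R_\infty(x)+\sum_{k=1}^\infty\frac{\eta_k^\lambda(x)}{(m+\lambda_1)\cdots(m+\lambda_k)}.\tag{1.3.2}$$
The conditions (A1), (A2) hold for finite normal mixtures with arbitrary nonsingular covariances, and for finite mixtures of Student densities. Moreover, whenever (1.2.1) holds for all large $m$, so does (1.3.2), even without analyticity (Proposition 2.4.1).

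Chapter 3 rescales the series locally. The constant in the error bound becomes independent of $x$, and termwise integration gives a convergent series for $R_m$. For normal mixtures, the rescaling replaces $m$ by $mf(x)(1+|x|)^{-d}$.

Chapter 4 treats normal classes with unit covariance and different means, in any dimension. The series of Theorem 2.2.4 represents $R_m(x)$ for all $x$ and $m$ **if and only if** $(\lambda_n)$ is admissible (Theorem 4.2.1). In particular, (1.2.1) diverges for all large $|x|$.

We do not treat supports with a boundary, and we do not determine the exact order of $R_m-R_\infty$.

### 1.4 The Finite Sample Risk

We first reduce $R_m(x)$ to a Laplace transform. This is the integral representation of [9], [10] in a different variable.

#### 1.4.1 Definition

Fix $x$. Let $d\omega$ be surface measure on the unit sphere, or counting measure if $d=1$. Put
$$M_l(\rho)=p_l\int f_l(x+\rho\omega)\,d\omega,\qquad M=M_1+M_2,$$
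$$U(\rho)=\int_0^\rho u^{d-1}M(u)\,du,\qquad V=-\log(1-U),\qquad q=w(x)+(1-2w(x))\frac{M_1}{M}.$$
Then $U(\rho)=P(|X-x|\le\rho)$, and $V$ is an increasing bijection of $[0,\infty)$. Let $\nu=d$ for odd $d$ and $\nu=d/2$ for even $d$. Define
$$g_x=q\circ V^{-1},\qquad G_x(\sigma)=g_x(\sigma^\nu).$$

#### 1.4.2 Lemma

*Let $T$ be a standard exponential variable. Then $0\le g_x\le1$, $g_x(0)=R_\infty(x)$ and*
$$R_m(x)=E\,g_x(T/m).\tag{1.4.1}$$
*The function $(x,\sigma)\mapsto G_x(\sigma)$ is real analytic on $\mathbb R^d\times[0,\infty)$, including at $\sigma=0$. The number $G_x^{(k)}(0)$ is determined by the derivatives of $f_1,f_2$ at $x$ of order at most $2k$.*

**Proof:** The distance $d_m$ from $x$ to its nearest neighbor satisfies $P(d_m>\rho)=e^{-mV(\rho)}$. Hence $V(d_m)$ has the law of $T/m$. Given $d_m=\rho$, the neighbor has class 1 with probability $M_1(\rho)/M(\rho)$, so an error occurs with probability $q(\rho)$. This proves the first three assertions.

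The $M_l$ are analytic in $(x,\rho)$ and even in $\rho$. For $\rho>0$ we have $V'>0$, and the implicit function theorem applies. Near $\rho=0$ write
$$V(\rho)=A\rho^dB(\rho),\qquad A=M(0)/d,\qquad B(0)=1.\tag{1.4.2}$$
If $d$ is even, then $B$ is even. So in all cases $q$ and $B$ are analytic in $x$ and $y=\rho^{d/\nu}$. The equation $\sigma=A^{1/\nu}yB^{1/\nu}$ can be solved analytically for $y$ near $0$. Comparing Taylor coefficients gives the last assertion. ∎

## 2 The Convergent Expansion of $R_m(x)$

In this chapter we define the series, bound its remainder, and verify the hypothesis of that bound. We write $D$ for differentiation and
$$\Omega_\delta=\{s\in\mathbb C:\operatorname{dist}(s,[0,\infty))<\delta\}.$$

### 2.1 A General Result

#### 2.1.1 Definition

*Nodes* are numbers $0<\lambda_1\le\lambda_2\le\cdots$. Let $T,T_1,T_2,\dots$ be independent standard exponential variables, and put
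$$\Lambda=\liminf_{n\to\infty}\frac{\lambda_n}n,\qquad \Pi_k(z)=\prod_{n=1}^k\Big(1+\frac z{\lambda_n}\Big),\qquad S_k=\sum_{n=1}^k\frac{T_n}{\lambda_n}.$$

A *clock* is a function $\psi=\chi^\nu$, where $\chi$ is real analytic on $[0,\infty)$, $\chi(0)=0$, $\chi'>0$ and $\chi(\infty)=\infty$. The *standard clock* is $\psi_0=\chi_0^\nu$ with $\chi_0(s)=s(1+s)^{1/\nu-1}$.

Given nodes and a clock, let $h=g_x\circ\psi$. The *risk series* is $\sum_{k\ge0}a_k(x)\Phi_k(m)$, where
$$a_0=h(0),\qquad a_k=\frac{D(D+\lambda_1)\cdots(D+\lambda_{k-1})h\,(0)}{\lambda_1\cdots\lambda_k},\qquad\Phi_k(m)=E\,e^{-m\psi(S_k)}.\tag{2.1.1}$$

We have $P(S_k\le s)\sim\lambda_1\cdots\lambda_ks^k/k!$ as $s\to0$. Hence $\Phi_k(m)$ is asymptotic to a positive multiple of $m^{-k/\nu}$ as $m\to\infty$. If $\sum1/\lambda_n=\infty$, then $Ee^{-S_k}=1/\Pi_k(1)\to0$. In that case $S_k\uparrow\infty$ almost surely, and $\Phi_k(m)\downarrow0$ for every real $m>0$.

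For $d\le2$ the standard clock is $\psi_0(s)=s$, which gives
$$\Phi_k(m)=\prod_{n=1}^k\frac{\lambda_n}{m+\lambda_n}.$$
The risk series is then (1.3.2), with $\eta_k^\lambda=\lambda_1\cdots\lambda_ka_k$. For $d=1$ and $\lambda_n=n$ it is Rizk's series. Indeed, his $\eta_k$ is the $k$-th derivative at $0$ of $q$ with respect to $u=U(\rho)=1-e^{-s}$, and $(d/du)^k=e^{ks}D(D+1)\cdots(D+k-1)$.

#### 2.1.2 Lemma

*Let $h\in C^\infty[0,\infty)$, let $a_k$ be given by (2.1.1), and put $h_k=\Pi_k(D)h$. For $N\ge1$ and $s\ge0$,*
$$h(s)-\sum_{k<N}a_kP(S_k\le s)=E\big[h_N(s-S_N)-h_{N-1}(0);\ S_N\le s\big].\tag{2.1.2}$$

**Proof:** Partial integration gives
$$\int_0^s\lambda e^{-\lambda u}(h+h'/\lambda)(s-u)\,du=h(s)-e^{-\lambda s}h(0),$$
which is the case $N=1$. Since $a_N=h_N(0)-h_{N-1}(0)$, the right side of (2.1.2) equals
$$a_NP(S_N\le s)+E[h_N(s-S_N)-h_N(0);\ S_N\le s].$$
Apply the case $N=1$ to $h_N$, with node $\lambda_{N+1}$, at the point $s-S_N$. This gives (2.1.2) for $N+1$. ∎

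#### 2.1.3 Lemma

*Let $h$ be holomorphic on $\Omega_\delta$ with $|h|\le K$, and let $\Lambda\delta>\pi/2$. Then $|h_k(s)|\le CK$ for all $k\ge0$ and $s\ge0$. The constant $C$ depends only on the sequence $(\delta\lambda_n)$.*

**Proof:** By translation and scaling we may take $s=0$ and $\delta=1$. Choose $\pi/(2\Lambda)<\beta'<\beta<1$. Comparison with the product formula for $\sinh$ shows that
$$W(\xi):=\prod_{n\ge1}(1+\xi^2/\lambda_n^2)^{1/2}\le Ce^{\beta'\xi},\qquad\xi\ge0 .$$
Put $s_k=\sum_{n\le k}1/\lambda_n$ and
$$\widehat\Pi_k(\zeta)=\sum_{j=0}^k\Pi_k^{(j)}(0)\zeta^{-j-1},\qquad L(\zeta)=\widehat\Pi_k(\zeta)-\frac1{\zeta-s_k}.$$
Since $L(\zeta)=O(|\zeta|^{-2})$ at infinity, the residue theorem gives
$$h_k(0)-h(s_k)=\frac1{2\pi i}\int_{\partial\Omega_\beta}h(\zeta)L(\zeta)\,d\zeta .$$
It remains to bound the integral of $|L|$ uniformly in $k$. We use $\widehat\Pi_k(\zeta)=\int\Pi_k(z)e^{-z\zeta}dz$, taken along any ray from $0$ on which $\operatorname{Re}(z\zeta)>0$.

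On the semicircle $|\zeta|=\beta$, $\operatorname{Re}\zeta\le0$, take the ray on which $z\zeta>0$. There $\operatorname{Re}z\le0$, so $|\Pi_k(z)|\le W(|z|)$. Thus $|L|\le\int_0^\infty W(\xi)e^{-\beta\xi}d\xi+1/\beta$.

On the upper half-line take $z=-i\xi$. With $\mathcal E(z)=\Pi_k(z)e^{-s_kz}$ we obtain
$$L(u+i\beta)=-i\int_0^\infty\varphi(\xi)e^{i\xi(u-s_k)}d\xi,\qquad\varphi(\xi)=(\mathcal E(-i\xi)-1)e^{-\beta\xi}.$$
We have $\mathcal E'(z)/\mathcal E(z)=-\sum_{n\le k}z/(\lambda_n(\lambda_n+z))$. Therefore
$$|\mathcal E(-i\xi)|\le W(\xi),\qquad|\mathcal E'(-i\xi)|\le\xi W(\xi)\sum_{n\ge1}\lambda_n^{-2}.$$
So $\varphi$ and $\varphi'$ are bounded in $L^2(0,\infty)$, uniformly in $k$. Because $\varphi(0)=0$, Plancherel's theorem gives
$$\int(1+(u-s_k)^2)\,|L(u+i\beta)|^2du\le C.$$
The Cauchy–Schwarz inequality now bounds $\int|L(u+i\beta)|\,du$. The lower half-line follows by conjugation. ∎

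#### 2.1.4 Corollary

*Suppose that $g_x\circ\psi$ continues holomorphically to $\Omega_\delta$ with modulus at most $3$, and that $\Lambda\delta>\pi/2$. Then for all $k\ge0$ and $m,N\ge1$,*
$$|a_k(x)|\le C,\qquad\Big|R_m(x)-\sum_{k<N}a_k(x)\Phi_k(m)\Big|\le C\,\Phi_N(m),$$
*where $C$ depends only on $(\delta\lambda_n)$.*

**Proof:** Let $Y=\psi^{-1}(T/m)$. Then $Eh(Y)=R_m(x)$ and $P(S_k\le Y)=\Phi_k(m)$. Insert $s=Y$ in (2.1.2), take expectations, and use Lemma 2.1.3. ∎

To verify the hypothesis, it suffices to continue $h$ with bound $3$ to each disc $|s-s_0|<\delta$, $s_0\ge0$. Each continuation agrees with the real analytic function $h$ on the part of $[0,\infty)$ in its disc, so the continuations fit together.

### 2.2 The Case of Regular Tails

Let $\gamma\ge0$ and $\ell(y)=(1+|y|)^{1-\gamma}$. In this section we assume that there are $\kappa,K>0$ and $r_*\ge1$ with the following properties.

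**(A1)** For $l=1,2$, all $y\in\mathbb R^d$ and all unit vectors $\omega$, the function $z\mapsto f_l(y+z\omega)$ continues holomorphically to $|z|<\kappa\ell(y)$, with modulus at most $Kf(y)$.

**(A2)** $y\cdot\nabla f(y)\le-(d+\kappa|y|^\gamma)f(y)$ for $|y|\ge r_*$.

The local scale of the problem will be
$$\tau(x)=f(x)\,b(x)^d,\qquad b(x)=\min\{1,\ell(x)\}.\tag{2.2.1}$$
The constants $c,C,c_0,c_1,c_2>0$ depend only on the distribution.

#### 2.2.1 Example

Let $Q$ be a positive definite quadratic form and $\mu\in\mathbb R^d$. Consider densities $\phi$ proportional to
$$\exp\big(-(1+Q(y-\mu))^{\gamma/2}\big)\quad(\gamma>0),\qquad\text{or}\qquad(1+Q(y-\mu))^{-(d+\beta)/2}\quad(\gamma=0,\ \beta>0).$$
The case $\gamma=2$ gives the normal densities, and $\gamma=0$ gives the Student densities.

For small $\kappa$ and $|z|<\kappa(1+|y|)$, the number $1+Q(y+z\omega-\mu)$ differs from its value at $z=0$ by at most half that value. There the $z$-derivative of $\log\phi(y+z\omega)$ is $O(1/\ell(y))$. Hence $|\phi(y+z\omega)|\le K\phi(y)$ for $|z|<\kappa\ell(y)$. As $|y|\to\infty$, the quantity $-y\cdot\nabla\log\phi(y)$ is at least $c|y|^\gamma$ in the first family, and tends to $d+\beta$ in the second.

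Summing over components shows that (A1) and (A2) hold whenever $f_1,f_2$ are finite mixtures of such densities with a common $\gamma$. For normal mixtures, $\tau(x)=f(x)(1+|x|)^{-d}$.

#### 2.2.2 Lemma

*Under (A1) and (A2) there are $c_1,c_2>0$ such that for every $x$:*

*(i) $G_x$ continues holomorphically to $|\sigma|^\nu<c_1\tau(x)$;*

*(ii) for each $v_0\ge2^{-\nu}c_1\tau(x)$, $g_x$ continues holomorphically to $|v-v_0|<c_2\tau(x)$.*

*All these continuations have modulus at most $3$.*

**Proof:** We begin with three observations.

(a) By (A2), $u^{d+\kappa}f(u\omega)$ is nonincreasing in $u\ge r_*$. Hence $f(y)\le C(1+|y|)^{-d-\kappa}$, and $\tau$ is bounded. Also, $f(y)\ge cf(x)$ if $y$ lies on the segment $[0,x]$ or if $|y|\le r_*$.

(b) By (A1) and the Schwarz lemma, there is $\varepsilon>0$ such that $p_l|f_l(y+z\omega)-f_l(y)|\le f(y)/16$ for $|z|\le\varepsilon\ell(y)$. Let $\ell_-$ and $\ell_+$ be the minimum and maximum of $\ell$ on $\Sigma=\{y:|y-x|=\rho\}$. Integration over $\omega$ continues the $M_l$ to $\rho+z$, $|z|\le\varepsilon\ell_-$, and gives
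$$|M(\rho+z)-M(\rho)|\le M(\rho)/8,\qquad|q(\rho+z)|\le1+9/7<3.\tag{2.2.2}$$

(c) Let $F$ be holomorphic on $|z|<r$ with $|F'-a|\le a/2$ for some $a>0$. Then $F$ is injective. By Rouché's theorem, its image contains the disc of radius $ar/2$ about $F(0)$.

*Part (i).* Let $r_1=\varepsilon_1b(x)$ with $\varepsilon_1\le\varepsilon$. For $|z|\le r_1$, (2.2.2) with $\rho=0$ gives $|U(z)/(Az^d)-1|\le1/8$. The number $Ar_1^d$ is a fixed multiple of $\varepsilon_1^d\tau(x)$. So we can fix $\varepsilon_1$, independently of $x$, such that $|U(z)|\le1/8$. Then $|V/U-1|\le1/14$, and $|B-1|\le1/4$ in (1.4.2).

Regard $B$ and $q$ as functions of $y=z^{d/\nu}$ on $|y|<r':=r_1^{d/\nu}$, and put $F(y)=yB^{1/\nu}$. Then $|F(y)-y|\le r'/4$. Cauchy's estimate gives $|F'-1|\le1/2$ on $|y|<r'/2$. By (c), $G_x(\sigma)=q(F^{-1}(A^{-1/\nu}\sigma))$ is holomorphic for
$$|\sigma|^\nu<4^{-\nu}Ar_1^d=:c_1\tau(x).$$

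*Part (ii).* Let $v_0=V(\rho)$. Since $V(u)\le Cf(x)u^d$ on $[0,r_1]$, the lower bound on $v_0$ implies
$$\rho\ge c\,b(x).\tag{2.2.3}$$
Put
$$H=V'(\rho)=\frac{U'(\rho)}{1-U(\rho)},\qquad r=\varepsilon_2\min\{\rho,\ell_-,1/H\},$$
where $\varepsilon_2\le\min\{\varepsilon,1/10\}$ and $(1+\varepsilon_2)^{d-1}\le10/9$. For $|z|\le r$, (2.2.2) gives
$$\Big|\frac{U'(\rho+z)}{U'(\rho)}-1\Big|\le\frac14,\qquad|U(\rho+z)-U(\rho)|\le\frac54rU'(\rho)\le\frac{1-U(\rho)}8 .$$
Hence $|V'(\rho+z)/H-1|\le3/7$. By (c), $g_x$ continues with bound $3$ to the disc of radius $Hr/2$ about $v_0$. As $\tau$ is bounded, it remains to prove
$$H\min\{\rho,\ell_-\}\ge c\,\tau(x).\tag{2.2.4}$$

*Case 1: $\rho\le|x|+r_*$.* On $\Sigma$ we have $|y|\le2|x|+r_*$, so $\ell_-\ge cb(x)$. Write $x=|x|e$ with $|e|=1$. The point $y_0=x-\rho e\in\Sigma$ lies on $[0,x]$ or satisfies $|y_0|\le r_*$. By (a) and (b), $f\ge cf(x)$ within distance $cb(x)$ of $y_0$. By (2.2.3), this part of $\Sigma$ has measure at least $cb(x)^{d-1}$. Therefore
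$$H\ge U'(\rho)=\int_\Sigma f\ge cf(x)b(x)^{d-1},$$
and (2.2.4) follows.

*Case 2: $\rho>|x|+r_*$.* The exterior of $\Sigma$ lies in $\{|y|>r_*\}$. There, by (A2),
$$\operatorname{div}\big(|y|^{-\gamma}f(y)\,y\big)=|y|^{-\gamma}\big((d-\gamma)f+y\cdot\nabla f\big)\le-\kappa f.$$
By (a), the flux of this field through large spheres tends to zero. The divergence theorem yields
$$\kappa(1-U(\rho))\le\int_\Sigma|y|^{1-\gamma}f\le C\ell_+U'(\rho),$$
that is, $H\ge c/\ell_+$. On $\Sigma$, the values of $1+|y|$ differ by a factor of at most $1+2|x|$. Also $\ell_-\le1+|x|+\rho\le2\rho$. Consequently
$$H\min\{\rho,\ell_-\}\ge c\,\ell_-/\ell_+\ge c(1+|x|)^{-|1-\gamma|}.$$
If $\gamma\le1$, then $\tau(x)=f(x)\le C(1+|x|)^{-1}$. If $\gamma>1$, then $\tau(x)\le Cb(x)=C(1+|x|)^{1-\gamma}$. In both cases (2.2.4) follows. ∎

#### 2.2.3 Corollary

*Under (A1) and (A2) there is $c_0>0$ such that for all $x$ and $t>0$, the function $g_x(t\psi_0(s))$ continues with bound $3$ to $\Omega_\delta$, where $\delta=c_0\min\{1,\tau(x)/t\}$.*

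**Proof:** On $\operatorname{Re}s\ge-1/2$ we have $|s/(1+s)|\le1$, and so $|\chi_0'|\le4$ and $|\psi_0'|\le2\nu$. Take $c_0=\min\{1/2,\ c_1^{1/\nu}/8,\ c_2/(2\nu)\}$. Let $s_0\ge0$ and $|s-s_0|<\delta$.

If $t\psi_0(s_0)<2^{-\nu}c_1\tau(x)$, then
$$|t^{1/\nu}\chi_0(s)|<\tfrac12(c_1\tau(x))^{1/\nu}+4c_0\tau(x)^{1/\nu}\le(c_1\tau(x))^{1/\nu},$$
and Lemma 2.2.2 (i) applies. Otherwise part (ii) applies, because $|t\psi_0(s)-t\psi_0(s_0)|<2\nu c_0\tau(x)\le c_2\tau(x)$. ∎

#### 2.2.4 Theorem

*Assume (H), (A1) and (A2). Take the standard clock and any admissible nodes. For every $x\in\mathbb R^d$ there is $C(x)<\infty$ such that (1.3.1) holds for all $m,N\ge1$. In particular,*
$$R_m(x)=R_\infty(x)+\sum_{k=1}^\infty a_k(x)\Phi_k(m)\qquad\text{for all }x\in\mathbb R^d,\ m\ge1,$$
*and for fixed $x$ and $N$ the remainder in (1.3.1) is $O(m^{-N/\nu})$. For $d\le2$ this is the factorial series (1.3.2).*

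**Proof:** Use Corollary 2.2.3 with $t=1$. Since $\Lambda=\infty$, Corollary 2.1.4 applies however small $\delta$ is. The remaining assertions follow from the properties of $\Phi_N$ noted after (2.1.1). ∎

For $d=1$, the function $q$ is even in $u=1-e^{-s}$, and the first coefficients are
$$\eta_1^\lambda=0,\qquad\eta_2^\lambda=\eta_2=(1-2w)\frac{(f^2w')'}{4f^4},\qquad\eta_3^\lambda=(\lambda_1+\lambda_2-3)\eta_2.\tag{2.2.5}$$
For $d\le2$, $\lambda_n=n\log(n+1)$ and fixed $m$, the bound (1.3.1) decreases like $(\log N)^{-m}$, which is slow for small $m$.

### 2.3 The Case of Arbitrary Tails

The conditions (A1) and (A2) can be dropped if the clock runs slowly enough.

#### 2.3.1 Lemma

*Under (H) there are a clock $\psi$, independent of $x$, and a measurable function $\delta(x)>0$ such that $g_x\circ\psi$ continues with bound $3$ to $\Omega_{\delta(x)}$ for every $x$.*

**Proof:** By Lemma 1.4.2 and compactness, there are $r_n\in(0,1]$ such that $G_x$ continues with bound $3$ to $|\sigma-\sigma_0|<r_n$ whenever $|x|\le n$ and $0\le\sigma_0\le n+1$. Choose $\varepsilon_j>0$ with $(n+1)\sum_{j\ge n}\varepsilon_j\le r_n$ for all $n\ge1$. Put
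$$\chi(s)=\sum_{j\ge1}(1-e^{-\varepsilon_js}),\qquad\psi=\chi^\nu.$$
The function $\chi$ is entire. On $[0,\infty)$ it is concave and unbounded, with $0<\chi'\le1$. For $s_0\ge0$ and $|z|<1/2$, termwise estimation gives
$$|\chi(s_0+z)-\chi(s_0)|\le2|z|\,\chi'(s_0).\tag{2.3.1}$$

Let $n_0=\lfloor|x|\rfloor+1$, $\delta(x)=r_{n_0}/2$ and $|z|<\delta(x)$. If $\chi(s_0)<n_0$, the right side of (2.3.1) is less than $r_{n_0}$.

Otherwise let $n=\lfloor\chi(s_0)\rfloor\ge n_0$. From $n\le\chi(s_0)\le n-1+s_0\sum_{j\ge n}\varepsilon_j$ and concavity we get
$$\chi'(s_0)\le\chi(s_0)/s_0\le(n+1)\sum_{j\ge n}\varepsilon_j\le r_n.$$
So the right side of (2.3.1) is less than $r_n$. In both cases $G_x(\chi(s_0+z))$ is the required continuation. ∎

#### 2.3.2 Theorem

*Assume only (H). Take the clock of Lemma 2.3.1, which depends on the distribution, and any admissible nodes. Then (1.3.1) holds for every $x$ and all $m,N\ge1$, and the risk series converges to $R_m(x)$.*

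**Proof:** Combine Lemma 2.3.1 with Corollary 2.1.4. ∎

### 2.4 Special Case: Rizk's Series Converges

The passage from (1.2.1) to (1.3.2) loses no distribution.

#### 2.4.1 Proposition

*Let $d=1$, let $f_1,f_2$ be infinitely differentiable, and let $f(x)>0$. If (1.2.1) holds at $x$ for all $m\ge m_0$, then (1.3.2) holds at $x$ for all admissible nodes and all $m\ge m_0+2$.*

**Proof:** Put $m_1=m_0+1$. Convergence at $m_0$ gives $|\eta_k|/k!\le C\binom{m_0+k}k$. So $F(u)=R_\infty(x)+\sum_{k\ge2}\eta_ku^k/k!$ converges on the unit disc, with majorant $C(1-|u|)^{-m_1}$.

The function $h(s)=F(1-e^{-s})$ has the same derivatives at $0$ as $g_x$. For $m>m_1$, Fubini's theorem and (1.2.1) give $Eh(T/m)=R_m(x)$.

On $\Omega_{1/2}$ we have
$$1-|1-e^{-s}|^2=e^{-\operatorname{Re}s}(2\cos\operatorname{Im}s-e^{-\operatorname{Re}s})\ge e^{-\operatorname{Re}s}/10.$$
Hence $h^*(s)=e^{-m_1s}h(s)$ is bounded there. Moreover,
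$$h_k(s)=\Pi_k(m_1)\,e^{m_1s}\prod_{n\le k}\Big(1+\frac D{\lambda_n+m_1}\Big)h^*(s).$$
Lemma 2.1.3, with nodes $\lambda_n+m_1$, gives $|h_k(s)|\le C\,\Pi_k(m_1)e^{m_1s}$.

Insert $s=T/m$ in (2.1.2). By the lack of memory of $T$, the expected remainder is at most
$$C\Big(1+\frac m{m-m_1}\Big)\prod_{n\le N}\frac{\lambda_n+m_1}{\lambda_n+m}$$
in modulus. This tends to zero because $\sum1/\lambda_n=\infty$. ∎

## 3 Integrating the Expansion for $R_m(x)$

By (2.2.5), new nodes do not change the coefficient $\eta_2$, whose integral diverges for normal classes [10]. We therefore let the scale of the series depend on $x$.

### 3.1 The Case of Regular Tails

In this section $\Phi_k$ belongs to the standard clock, and $a_k^*(x)$ denotes the coefficient (2.1.1) for the clock $\tau(x)\psi_0$.

#### 3.1.1 Theorem

*Assume (H), (A1) and (A2). Let $\sum1/\lambda_n=\infty$ and $\Lambda>\pi/(2c_0)$; all admissible nodes qualify. There is one constant $C$ such that for all $x\in\mathbb R^d$, $k\ge0$ and $m,N\ge1$,*
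$$|a_k^*(x)|\le C,\qquad\Big|R_m(x)-\sum_{k<N}a_k^*(x)\Phi_k(m\tau(x))\Big|\le C\,\Phi_N(m\tau(x)).\tag{3.1.1}$$
*For every $m\ge1$,*
$$R_m=R_\infty+\sum_{k=1}^\infty\int a_k^*(x)\,\Phi_k(m\tau(x))\,f(x)\,dx,$$
*and each integral converges absolutely.*

**Proof:** For $t=\tau(x)$, Corollary 2.2.3 gives $\delta=c_0$ for all $x$. So (3.1.1) follows from Corollary 2.1.4. The $a_k^*$ are continuous by Lemma 1.4.2. Finally, $\Phi_N(m\tau(x))$ is bounded by $1$ and tends to $0$ as $N\to\infty$, so dominated convergence applies. ∎

#### 3.1.2 Corollary

*Assume (H), (A1), (A2) and $d\le2$. Take $\lambda_n=2n/c_0$ and put $z=c_0m\tau(x)/2$. Uniformly in $x$, $m$ and $N$,*
$$\Big|R_m(x)-\sum_{k<N}\frac{k!\,a_k^*(x)}{(z+1)\cdots(z+k)}\Big|\le C\,\frac{N!}{(z+1)\cdots(z+N)}.$$
*For $N\ge z$ the right side is at most $C\,2^{-\lfloor z\rfloor}$.*

**Proof:** Here $\Phi_k(m\tau(x))=\prod_{n\le k}n/(z+n)$, and each factor with $n\le z$ is at most $1/2$. ∎

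Thus the shape of (1.2.1) can be kept if $m$ is replaced by the local sample size $z$.

### 3.2 The Case of Arbitrary Tails

#### 3.2.1 Theorem

*Assume only (H). Take the clock of Lemma 2.3.1 and, at the point $x$, the nodes $\lambda_n=2n/\delta(x)$. Write $a_k(x)$ and $\Phi_{k,x}(m)$ for the quantities (2.1.1). The bounds of Corollary 2.1.4 then hold with an absolute constant, and for every $m\ge1$,*
$$R_m=R_\infty+\sum_{k=1}^\infty\int a_k(x)\,\Phi_{k,x}(m)\,f(x)\,dx .$$

**Proof:** The sequence $\delta(x)\lambda_n=2n$ depends neither on $x$ nor on the distribution, and $2>\pi/2$. Apply Corollary 2.1.4 and dominated convergence. ∎

## 4 The Case of Normal Distributions

In this chapter we show that the conditions on the nodes cannot be weakened. Let $f_l$ be the density of $N(\mu_l,I_d)$, with $\mu_1\ne\mu_2$. For $d=1$ this is Example 2.1.4 of [10]. Put $\alpha_l=|x-\mu_l|$ and
$$\mathcal H=\{x:\alpha_1=\alpha_2\ \text{ or }\ w(x)=1/2\}.$$
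The set $\mathcal H$ consists of at most two hyperplanes.

Let $\mathcal I_d(z)$ be the average of $e^{z\omega_1}$ over the unit sphere of $\mathbb R^d$. Then
$$M_l(\rho)=M_l(0)\,e^{-\rho^2/2}\,\mathcal I_d(\alpha_l\rho).\tag{4.0.1}$$
For $x\in\mathcal H$ the function $q$ is constant, so the risk series is trivial there.

The function $\mathcal I_d(iz)$ is a constant multiple of $z^{1-d/2}J_{d/2-1}(z)$, and
$$d\int_0^1u^{d-1}\mathcal I_d(uz)\,du=\mathcal I_{d+2}(z).$$
For $a>-1$, the nonzero zeros of the Bessel function $J_a$ are real and simple, and its positive zeros satisfy $j_{a,1}<j_{a+1,1}<j_{a,2}$ [16, Chapter XV]. We may therefore fix $0<j<j'<j''$ such that, in $|z|\le j''$, the function $\mathcal I_d$ vanishes exactly at $\pm ij$ and $\mathcal I_{d+2}$ does not vanish.

### 4.1 Necessary Conditions on the Nodes

#### 4.1.1 Lemma

*There are $r_0,C_0,c>0$, depending only on the distribution, with the following property. Let $x\notin\mathcal H$, $|x|\ge r_0$ and $t\ge C_0\tau(x)$. If the terms of the risk series with clock $t\psi_0$ are bounded for some $m\ge1$, then*
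$$\Lambda\ge c\,(t/\tau(x))^{1/\nu}.$$

**Proof:** (i) *A pole of $q$.* As $|x|\to\infty$ we have $\alpha_l/|x|\to1$. By (4.0.1) and (1.4.2), uniformly on $|z|\le j''$,
$$M(z/|x|)/M(0)\to\mathcal I_d(z),\qquad U(z/|x|)\to0,\qquad B(z/|x|)\to\mathcal I_{d+2}(z).$$
So for large $|x|$, the function $B(z/|x|)$ is uniformly bounded and has no zero in this disc. By Hurwitz's theorem, $M(z/|x|)$ has a zero $z_x$ with $|z_x|<j'$.

We claim that $M_1(z_x/|x|)\ne0$. Otherwise $M_2$ would vanish there too. For large $|x|$, both numbers $\alpha_lz_x/|x|$ would then be zeros of $\mathcal I_d$ in $|z|\le j''$. Both would have modulus $j$, contradicting $\alpha_1\ne\alpha_2$.

(ii) *A change of variable.* We have $A/|x|^d\le C\tau(x)$, and $\chi_0$ has a holomorphic inverse near $0$. If $C_0$ is large, then
$$s(z)=\chi_0^{-1}\Big(\big(A/(t|x|^d)\big)^{1/\nu}z^{d/\nu}B(z/|x|)^{1/\nu}\Big)$$
is holomorphic on $|z|\le j''$. It satisfies $s(0)=0$ and $|s(z)|\le s^*:=C(\tau(x)/t)^{1/\nu}$. For $h=g_x\circ(t\psi_0)$ we have $h(s(z))=q(z/|x|)$ for small $z>0$, and hence for all $z$ near $0$.

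(iii) *Bounds on the Taylor polynomials.* Constants $C'$ may depend on $x,m,t$ and the nodes, but not on $N$. Since $\psi_0(s)\le s$,
$$\Phi_k(m)\ge\prod_{n\le k}\frac{\lambda_n}{\lambda_n+mt}.$$
Put $\lambda_0=0$ and $e_{k,i}=D^i\prod_{n=0}^{k-1}(D+\lambda_n)h\,(0)$. Boundedness of the terms gives $|e_{k,0}|\le C'(\lambda_N+mt)^k$ for $k\le N$. From $e_{k,i+1}=e_{k+1,i}-\lambda_ke_{k,i}$, induction on $i$ yields
$$|e_{k,i}|\le C'(\lambda_N+mt)^k(2\lambda_N+mt)^i\qquad(k+i\le N).$$
Now $e_{0,i}=h^{(i)}(0)$. So the Taylor polynomial $Q_N$ of $h$ of degree $N$ satisfies $|Q_N(s)|\le C'e^{(2\lambda_N+mt)|s|}$.

(iv) *Conclusion.* The function $Mq=w(x)M+(1-2w(x))M_1$ is entire. Hence
$$\Delta_N(z)=(Mq)(z/|x|)-M(z/|x|)\,Q_N(s(z))$$
is holomorphic on $|z|\le j''$. It is bounded there by $C'e^{2\lambda_Ns^*}$, and by (ii) it vanishes at $0$ to order at least $N$. The Schwarz lemma gives
$$0<|1-2w(x)|\,|M_1(z_x/|x|)|=|\Delta_N(z_x)|\le C'e^{2\lambda_Ns^*}(j'/j'')^N$$
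for every $N$. Therefore $2\Lambda s^*\ge\log(j''/j')$. ∎

#### 4.1.2 Lemma

*Let $\sum1/\lambda_n<\infty$ and $x\notin\mathcal H$. Then for infinitely many $m$, the risk series with the standard clock does not converge to $R_m(x)$.*

**Proof:** Suppose that it converges to $R_m(x)$ for all $m\ge m_0$. The limit $S_\infty=\lim S_k$ satisfies
$$Ee^{\lambda_1S_\infty/2}=\prod_n\big(1-\lambda_1/(2\lambda_n)\big)^{-1}<\infty.$$
In particular, $\Phi_k(m_0)$ decreases to a positive limit. By Abel's test, $\sum a_k$ converges, to $a$ say.

Let $n(s)=\sup\{k:S_k\le s\}$, which is infinite if $S_\infty\le s$. The series $\sum a_kP(S_k\le s)$ converges boundedly to $\tilde h(s)=E\sum_{k\le n(s)}a_k$, and
$$|\tilde h(s)-a|\le C\,P(S_\infty>s)\le Ce^{-\lambda_1s/2}.$$
Let $h=g_x\circ\psi_0$. By bounded convergence and (1.4.1),
$$\int_0^1(\tilde h-h)\big(\psi_0^{-1}(-\log u)\big)\,u^{m-1}du=0\qquad(m\ge m_0).$$
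The Weierstrass approximation theorem gives $\tilde h=h$ almost everywhere. Since $h$ is continuous, $h(s)\to a$ exponentially fast.

On the other hand, $\log\mathcal I_d(u)\sim u$ as $u\to\infty$. By (4.0.1) and $x\notin\mathcal H$,
$$\log|q(\rho)-q(\infty)|\sim-|\alpha_1-\alpha_2|\,\rho.$$
Since $V(\rho)\sim\rho^2/2$ and $\psi_0(s)\sim s$, we get $\log|h(s)-h(\infty)|\sim-|\alpha_1-\alpha_2|\sqrt{2s}$. This is a contradiction. ∎

### 4.2 The Exact Condition for Convergence

#### 4.2.1 Theorem

*Let the classes be $N(\mu_1,I_d)$ and $N(\mu_2,I_d)$, with $\mu_1\ne\mu_2$ and $d\ge1$. For the risk series with the standard clock and nodes $0<\lambda_1\le\lambda_2\le\cdots$, the following are equivalent.*

*(i) $\lambda_n/n\to\infty$ and $\sum1/\lambda_n=\infty$.*

*(ii) The series converges to $R_m(x)$ for all $x\in\mathbb R^d$ and all $m\ge1$.*

*(iii) For almost every $x$, the series converges to $R_m(x)$ for all sufficiently large $m$.*

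*If $\liminf\lambda_n/n<\infty$, there is a ball outside which the terms of the series are unbounded for every $x\notin\mathcal H$ and every $m\ge1$.*

**Proof:** Example 2.2.1 and Theorem 2.2.4 show that (i) implies (ii), and (ii) clearly implies (iii). The last assertion follows from Lemma 4.1.1 with $t=1$, because $\tau(x)\to0$ as $|x|\to\infty$. Together with Lemma 4.1.2, it shows that (iii) implies (i). ∎

#### 4.2.2 Corollary

*For these normal classes the following hold.*

*(i) If $d=1$, the series (1.2.1) diverges for every $m\ge1$ at every $x$ outside a bounded interval. The remainder hypothesis of [10, Theorem 2.1.6] fails at these points.*

*(ii) For fixed nodes with $\Lambda<\infty$, such as those of Corollary 3.1.2, the order of the scale $\tau(x)=f(x)(1+|x|)^{-d}$ cannot be increased. There is $C$ such that the series with clock $t\psi_0$ diverges for every $m\ge1$ whenever $x\notin\mathcal H$, $|x|\ge r_0$ and $t\ge C\tau(x)$.*

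**Proof:** For (i), take $\lambda_n=n$ in Theorem 4.2.1 and note that $\mathcal H$ has at most two points. For (ii), apply Lemma 4.1.1 with $C>\max\{C_0,(\Lambda/c)^\nu\}$. ∎
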